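# Marker Selection with Functional Compositional Predictors: Minimax Thresholds and the Price of an Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal microbiome studies look for the taxa whose trajectories are associated with a later outcome. We ask how weak these effects can be before the set of markers can no longer be recovered. The setting is sparse functional log-contrast regression with $n$ subjects, $p$ taxa, at most $s$ markers and coefficient curves of smoothness $r$. The trajectories are fully observed and logistic normal, with well-conditioned standardized basis scores. The errors are Gaussian with known variance, and $s\ge4$, $p\gtrsim s$, $n\gtrsim s\log p$. When the covariance of the trajectories is unknown, a polynomial-time stepwise procedure, tuned with the parameters of the class, recovers the markers exactly once each squared effect exceeds a constant times
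$$
\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{4r}{4r+1}}+\frac{\log p}{n}+s\Big(\frac sn\Big)^{2r}.
$$
The first two terms are necessary up to constants. The third, capped at one, is necessary up to a factor $n^{\varepsilon}$ for every $\varepsilon>0$. It arises because fine details of the true effects, which the sample cannot resolve, can imitate an additional marker. For a known covariance we determine the threshold up to constants, and this confounding disappears. In particular, suppose that $s\asymp n^a$ with $2r/(2r+1)<a<1$ and that $\log p=n^{o(1)}$. Then polynomially small effects can be recovered when the covariance is known, whereas no vanishing effect size suffices when it is unknown.

## 1 Introduction

Studies of the infant gut follow the microbial composition for several weeks and measure a clinical outcome afterwards. Their main product is a short list of taxa proposed as markers. The cohorts are small: the preterm infant study analyzed by Sun et al. (2018) had 34 infants, and each taxon contributes a whole coefficient curve. It is therefore important to know how large an effect must be for any method to get the list right.

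Sun et al. (2018) extended the log-contrast model (Aitchison and Bacon-Shone, 1984; Lin et al., 2014) to compositional trajectories and fitted it by a constrained group lasso. Their selection guarantee assumes that the curves lie exactly in a $k$-dimensional space. For a well-conditioned design it requires squared effects of order $s^2(k+\log p)/n$. For functional predictors without the compositional constraint, selection by penalized estimators has been studied by Oliva et al. (2014), Fan et al. (2015) and Guo et al. (2023), and for generalized models in arXiv:2612.26656. These works give sufficient conditions for particular methods.

Sharp thresholds are known in Gaussian white noise and sequence models, where the groups are observed independently (Ingster and Stepanova, 2014; Butucea et al., 2023). There, selection is possible at the rate for testing a function, which is faster than the rate for estimating it. Testing rates for a single functional predictor were obtained by Hilgert et al. (2013). To our knowledge, the threshold for many correlated functional predictors has not been determined.

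We determine it under the assumptions of Section 2, up to an arbitrarily small power of $n$. For few markers and smooth curves the answer is the testing rate, and it is attained in polynomial time without an irrepresentable condition. But the white noise answer is not correct in general. A sample of size $n$ can resolve about $n/s$ coefficients of each of $s$ curves. The rest of the signal has variance of order up to
$$
\Lambda=s(s/n)^{2r}.
$$
If the covariance of the trajectories is known, this remainder merely adds to the noise. If it is unknown, the remainder is a confounder: it can be correlated with an irrelevant taxon in a way that no method can detect. This happens even when the standardized covariance is arbitrarily close to the identity.

Related effects of an unknown design distribution are known for other problems (Robins et al., 2008; Verzelen and Gassiat, 2018; Bradic et al., 2022). Closest to our lower bound is the work of Kong and Valiant (2018). They showed that the residual variance of a regression on $N$ well-conditioned covariates can be estimated from $N^{1-c}$ samples, and that $c$ must shrink with the tolerated error. Lemma 7 below is a lower bound of their type. We prove it directly, for an explicit prior that can be spread over many taxa, and then use two copies of it to create a false marker.

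Section 2 describes the model and Section 3 the selection procedure. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Supplemental Materials.

## 2 Problem Setup

### 2.1 Functional Log-Contrast Model

We observe $n$ independent copies of $(y,\mathbf x(\cdot))$, where $\mathbf x(t)$ is a positive $p$-part composition for $t$ in an interval $\mathbb T$. Omitting the intercept and control variables, the model is
$$
y=\sum_{j=1}^p\int_{\mathbb T}\beta_j(t)\log x_j(t)\,dt+e,\qquad \sum_{j=1}^p\beta_j(t)\equiv0, \tag{1}
$$
where $e\sim N(0,\sigma^2)$ is independent of $\mathbf x$. The set of markers is $S=\{j:\beta_j\ne0\}$.

Fix an orthonormal basis $(\phi_l)$ of $L^2(\mathbb T)$ and summable weights $\omega_l>0$, which describe the variability of the trajectories along the basis. Define the standardized centered log-ratio scores and the matching coefficients by
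$$
\xi_{jl}=\omega_l^{-1/2}\int\phi_l\Big(\log x_j-\frac1p\sum_{j'}\log x_{j'}\Big),\qquad
\theta_{jl}=\omega_l^{1/2}\int\phi_l\,\beta_j .
$$
Model (1) becomes $y=\langle\theta,\xi\rangle+e$. We call an array $u=(u_{jl})$ *zero-sum* if $\sum_ju_{jl}=0$ for every $l$.

### 2.2 Assumptions and Selection Risk

**Assumption 1 (Design).** The scores are centered and jointly Gaussian. For every square-summable zero-sum array $u$,
$$
K^{-1}\|u\|^2\le \operatorname{Var}\langle u,\xi\rangle\le K\|u\|^2 .
$$

The covariance may otherwise be arbitrary, across both taxa and frequencies. A common multiplicative factor in the abundances, even a time-varying one, does not affect the assumption.

**Assumption 2 (Signal).** We have $|S|\le s$. For every $j\in S$,
$$
\|\theta_j\|^2\ge\rho^2,\qquad \sum_{l\ge k}\theta_{jl}^2\le R^2k^{-2r}\quad\text{for all }k\ge1 .
$$

The squared effect $\|\theta_j\|^2$ is comparable to the variance that taxon $j$ contributes to the linear predictor. If $\omega_l=l^{-2\alpha}$, the decay condition holds for curves in a Sobolev ball of order $r-\alpha$.

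The numbers $K>1$ and $R,r,\sigma>0$ are fixed. Constants $c,C,C_0,\dots$ depend only on them unless stated otherwise. Throughout,
$$
s\ge4,\qquad p\ge C_0s,\qquad n\ge C_0\,s\log p \tag{2}
$$
for a sufficiently large $C_0$. The minimax selection risk is
$$
\mathcal R(\rho)=\inf_{\widehat S}\ \sup\ \mathbb P(\widehat S\ne S),
$$
where the supremum is over all models satisfying Assumptions 1–2. We write $\mathcal R^\circ(\rho)$ for the corresponding risk when $\widehat S$ may also use the true covariance of $\xi$. Clearly $\mathcal R^\circ\le\mathcal R$.

## 3 Computation

The procedure uses two resolutions. A taxon is *tested* with its first $k$ scores, but once selected it is *adjusted for* with its first $k_0\ge k$ scores. The first choice keeps the tests powerful, and the second limits confounding.

Let $m$ be a large constant multiple of $s$, and set
$$
k_0=\Big\lfloor\frac{n}{16m}\Big\rfloor,\qquad 
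k=\min\Big\{k_0,\ \Big\lceil\big(n/\sqrt{\log p}\big)^{2/(4r+1)}\Big\rceil\Big\}.
$$
Let $Z_j$ be the $n\times k_0$ matrix of scores of taxon $j$, divided by $\sqrt n$, and let $Z_j'$ be its first $k$ columns. For a set $T$ of taxa, $P_T$ projects onto the columns of $\{Z_j:j\in T\}$. Let $\Pi_{j|T}$ project onto the columns of $(I-P_{T\setminus\{j\}})Z_j'$, and define
$$
W_j(T)=\|\Pi_{j|T}\,\mathbf y\|^2-\sigma^2k .
$$
These statistics do not depend on the weights $\omega_l$ or on a reference taxon.

**Algorithm 1.** Given $\lambda_*>0$, start from $T=\emptyset$. For $\ell=0,1,\dots,\lceil C\log n\rceil$, put $\lambda=\max\{\lambda_*,2^{-\ell}nR^2\}$ and perform one round:

- *Forward step.* While $|T|<m-s$ and some $j\notin T$ has $W_j(T)>\lambda$, add one such $j$ to $T$.
- *Backward step.* Replace $T$ by $\{j\in T:W_j(T)>\lambda\}$.

Return $\widehat S=T$.

The algorithm needs $O(ps\log n)$ least squares fits. It combines forward–backward selection with a decreasing threshold (Zhang, 2011) and the centered chi-square statistics used in the white noise model.

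## 4 Theoretical Perspectives

Recall that $\Lambda=s(s/n)^{2r}$. For $v\ge1$ put
$$
\psi(v)=\Big(\frac{v\sqrt{\log p}}{n}\Big)^{\frac{4r}{4r+1}}+\frac{v\log p}{n}.
$$

**Theorem 1 (Unknown Covariance: Recovery).** *Suppose that (2) and Assumptions 1–2 hold. There are constants $C_1,C_2$ such that, if*
$$
\rho^2\ge C_1\{\psi(1)+\Lambda\},
$$
*then Algorithm 1 with $\lambda_*=C_2\,n\{\psi(1)+\Lambda\}$ returns $S$ with probability at least $1-1/p$.*

The term $\Lambda$ looks like a truncation bias that a better method might remove. Our main lower bound shows that it cannot be reduced by any power of $n$.

**Theorem 2 (Unknown Covariance: Confounding Barrier).** *Fix $\varepsilon>0$. Along any sequence satisfying (2) with $n\to\infty$ and*
$$
\rho^2=o\big(\min\{1,\ \Lambda n^{-\varepsilon}\}\big),
$$
*we have $\liminf\mathcal R(\rho)\ge1/2$. This remains true if the selector is told that $S$ is one of two given sets.*

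In the proof only one log-ratio is in doubt, and its coefficient curve is a multiple of $\phi_1$. The difficulty therefore comes neither from searching among many taxa nor from the complexity of the curve being tested. The same proof shows that the single coefficient $\theta_{j1}$ cannot be estimated uniformly with squared error $o(\min\{1,\Lambda n^{-\varepsilon}\})$.

**Theorem 3 (Known Covariance).** *Suppose that (2) holds. If $\rho^2\ge C\psi(1+\Lambda)$, then $\mathcal R^\circ(\rho)\le2/p$. If $\rho^2\le c\,\psi(1+\Lambda)$, then $\mathcal R(\rho)\ge\mathcal R^\circ(\rho)\ge1/2$.*

Thus $\Lambda$ is added to the noise variance when the covariance is known, and to the threshold itself when it is unknown. Theorems 1 and 3 also show that Algorithm 1 is optimal up to constants whenever $\Lambda\lesssim\psi(1)$.

We say that the threshold is $n^{-b}$ if, for every $\varepsilon>0$, the risk tends to zero when $\rho^2\ge n^{-b+\varepsilon}$ and is at least $1/2-o(1)$ when $\rho^2\le n^{-b-\varepsilon}$. Substituting into the three theorems gives the following.

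**Corollary 4 (Phase Diagram).** *Let $s\asymp n^a$ with $0\le a<1$. Suppose that (2) holds, $p\to\infty$ and $\log p=n^{o(1)}$.*

1. *With known covariance, the threshold is $n^{-b}$ with $b=\frac{4r}{4r+1}\min\{1,(2r+1)(1-a)\}$.*
2. *With unknown covariance and $a<2r/(2r+1)$, it is $n^{-b}$ with $b=\min\{\frac{4r}{4r+1},\,2r-(2r+1)a\}$.*
3. *With unknown covariance and $a>2r/(2r+1)$, we have $\liminf\mathcal R(\rho)\ge1/2$ for every sequence $\rho\to0$.*

For $r=1$ the thresholds for $\rho^2$ are as follows. The rate for estimating a single curve is then $n^{-2/3}$.

| Number of markers | Known covariance | Unknown covariance |
|---|---|---|
| $0\le a\le2/5$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $2/5<a<2/3$ | $n^{-4/5}$ | $n^{-(2-3a)}$ |
| $2/3<a<1$ | $n^{-12(1-a)/5}$ | no vanishing effect suffices |

## 5 Discussion

With few markers and smooth curves, the markers can be identified at effect sizes below the error with which their curves can be estimated. With more markers, the limiting factor is knowledge of how the trajectories covary. That knowledge concerns the predictors alone, which suggests a use for microbiome trajectories collected without outcomes.

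Several questions remain open. Theorems 1 and 2 differ by a factor $n^{\varepsilon}$, and we have not identified the exact subpolynomial correction to $\Lambda$. The construction in Theorem 2 correlates scores at different frequencies, so it does not apply within the smaller class of separable covariances. Algorithm 1 is tuned with $(s,r,R,K,\sigma)$, and we do not study adaptation. Finally, we do not treat the regime $s\log p\gtrsim n$, discrete visit times or finite sequencing depth.

# Supplemental Materials

## A Proofs

We use two standard bounds.

- **(G1)** The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+x$ of $\sqrt{d_1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(G2)** For a standard Gaussian vector $g$ and $M\succeq0$, we have $|g^{\rm T}Mg-\operatorname{tr}M|\le2\|M\|_F\sqrt x+2\|M\|x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

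We also use $\mathbb P(\chi^2_d>4d)\le e^{-d/2}$.

### A.1 Proof of Theorem 1

The two lemmas below hold for any $1\le k\le k_0$. Put
$$
\lambda_0=\sqrt{k\log p}+\log p+nk^{-2r},\qquad \Omega=nsk_0^{-2r}\le s\lambda_0 .
$$
Let $\gamma_j=\sqrt n(\theta_{j1},\dots,\theta_{jk_0})^{\rm T}$. Then
$$
\mathbf y=\mathbf f+\mathbf e,\qquad \mathbf f=\sum_{j\in S}Z_j\gamma_j+\zeta,
$$
where $\zeta$ collects the frequencies above $k_0$. Split $Z_j=[Z_j',Z_j'']$ and $\gamma_j=(\gamma_j',\gamma_j'')$ after the $k$th coordinate, so that $\|\gamma_j''\|^2\le R^2\lambda_0$. Write
$$
E(J)=\sum_{j\in J}\|\gamma_j\|^2,\qquad E_T=E(S\setminus T),\qquad d_T=|T\triangle S| .
$$

**Lemma 5.** *Let $m\ge s$, $p\ge2m$, $n\ge64m\log p$ and $K_1=8K$. With probability at least $1-1/p$, we have $\|\zeta\|^2\le C\Omega$, $\|\mathbf e\|^2\le Cn$, and*
$$
K_1^{-1}\|u\|^2\le\Big\|\sum_jZ_ju_j\Big\|^2\le K_1\|u\|^2\quad\text{for all $u$ supported on at most $m$ taxa}. \tag{3}
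$$
*On the same event the following hold whenever $|T\cup S|\le m$, with constants that do not depend on $m$.*

(a) *If $j_1,\dots,j_t\notin T$ are distinct, $T_i=T\cup\{j_1,\dots,j_i\}$, $T_0=T$ and $|T_t\cup S|\le m$, then*
$$\sum_{i=1}^tW_{j_i}(T_{i-1})\le C\{E_T+\Omega+\lambda_0(1+d_T+t)\}.$$

(b) $\sum_{j\in S\setminus T}W_j(T)\ge cE_T-C\{\Omega+\lambda_0(1+d_T)\}$.

(c) *If $J\subset T\setminus S$, then* $\sum_{j\in J}W_j(T)\le C\{E_T+\Omega+\lambda_0(1+d_T)\}$.

(d) *If $J\subset T\cap S$, then* $\sum_{j\in J}W_j(T)\ge cE(J)-C\{E_T+\Omega+\lambda_0(1+d_T+|J|)\}$.

*Proof.* Let $u$ be supported on at most $m\le p/2$ taxa. Centering $u$ across taxa leaves $\langle u,\xi\rangle$ unchanged and removes at most half of $\|u\|^2$. Hence $\operatorname{Var}\langle u,\xi\rangle$ lies between $\|u\|^2/(2K)$ and $K\|u\|^2$. Since $mk_0\le n/16$, (G1) with $x=\sqrt n/4$ and a union bound give (3), except with probability $2p^me^{-n/32}\le2p^{-4}$.

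The entries of $\zeta$ are independent centered normal variables with variance at most $KR^2sk_0^{-2r}$. This gives the bound on $\zeta$, and the bound on $\mathbf e$ is similar. From now on we condition on trajectories for which (3) and the bound on $\zeta$ hold.

Each sum in (a)–(d) equals $\mathbf y^{\rm T}M\mathbf y-\sigma^2\operatorname{tr}M$, where $M$ is a sum of projections of rank $k$. We first check that $\|M\|\le K_1^2$.

In (a), the projections are mutually orthogonal. In (b), let $A_j=(I-P_T)Z_j'$. By (3), the eigenvalues of $A_j^{\rm T}A_j$ lie in $[K_1^{-1},K_1]$. So, for any vector $z$,
$$
\sum_{j\in S\setminus T}\|\Pi_{j|T}z\|^2\le K_1\sum_{j\in S\setminus T}\|A_j^{\rm T}z\|^2\le K_1^2\|z\|^2 .
$$
In (c) and (d), write $P_Tz=\sum_{j\in T}Z_ju_j$. Then $\|\Pi_{j|T}z\|^2\le\|(P_T-P_{T\setminus\{j\}})z\|^2\le K_1\|u_j\|^2$, and $\sum_j\|u_j\|^2\le K_1\|z\|^2$.

Let $t$ be the number of projections in $M$, and put $h=1+d_T+t$ and $x=4h\log p$. Except with probability $2e^{-x}$,
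$$
2|\mathbf f^{\rm T}M\mathbf e|\le2\sigma\sqrt{2x\|M\|\,\mathbf f^{\rm T}M\mathbf f}\le\tfrac12\mathbf f^{\rm T}M\mathbf f+Cx .
$$
Apply also (G2), with $\|M\|_F^2\le K_1^2hk$. We obtain
$$
\big|\mathbf y^{\rm T}M\mathbf y-\sigma^2\operatorname{tr}M-\mathbf f^{\rm T}M\mathbf f\big|\le\tfrac12\mathbf f^{\rm T}M\mathbf f+C\lambda_0h, \tag{4}
$$
except with probability $4p^{-4h}$. For given $d_T$ and $t$ there are at most $2p^{d_T+t}$ such matrices. So (4) holds for all of them, except with probability $p^{-2}$.

It remains to bound $\mathbf f^{\rm T}M\mathbf f$. Let $\mathbf f_T=\sum_{j\in S\setminus T}Z_j\gamma_j+\zeta$, so that $\|\mathbf f_T\|^2\le C(E_T+\Omega)$. In (a) and (c) we have $M\mathbf f=M\mathbf f_T$, which proves both bounds.

For (b), let $J=S\setminus T$ and $\mathbf f'=\sum_{j\in J}Z_j'\gamma_j'$. The Gram matrix $G$ of $[A_j]_{j\in J}$ satisfies $G\succeq K_1^{-1}I$ by (3). Therefore
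$$
\mathbf f'^{\rm T}M\mathbf f'\ge K_1^{-1}\|G\gamma_J'\|^2\ge K_1^{-3}\|\gamma_J'\|^2\ge K_1^{-3}(E_T-R^2\lambda_0|J|).
$$
Also $M\mathbf f=M\mathbf f_T$ and $\|\mathbf f_T-\mathbf f'\|^2\le C(\lambda_0|J|+\Omega)$. The inequality $\|z+z'\|^2\ge\|z\|^2/2-\|z'\|^2$ now gives (b).

For (d) and $j\in J$,
$$
\Pi_{j|T}\mathbf f=(I-P_{T\setminus\{j\}})Z_j'\gamma_j'+\Pi_{j|T}Z_j''\gamma_j''+\Pi_{j|T}\mathbf f_T .
$$
The first term has squared norm at least $\|\gamma_j'\|^2/K_1$, and the second at most $C\lambda_0$. The squared norms of the third terms sum to at most $K_1^2\|\mathbf f_T\|^2$. This proves (d). ∎

Define the potential $\Phi_\lambda(T)=E_T+\lambda d_T$.

**Lemma 6.** *There are a constant $C_*\ge1$ and a choice $m=Cs$ with the following property on the event of Lemma 5. If $\lambda\ge8C_*\lambda_0$ and $\Phi_\lambda(T)\le8C_*\lambda s$, then one round at level $\lambda$ maps $T$ to a set $T^+$ with*
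$$
\Phi_\lambda(T^+)\le C_*\Big\{\lambda|S\setminus T^+|+\frac{\lambda_0}{\lambda}\Phi_\lambda(T)+\lambda_0+\Omega\Big\}. \tag{5}
$$

*Proof.* Let $B=(\lambda_0/\lambda)\Phi_\lambda(T)+\lambda_0+\Omega$. Suppose that the forward step adds $t$ taxa and ends at $T'$. Each added taxon has a statistic above $\lambda$. For $C_*$ large, Lemma 5(a) therefore gives $t\lambda\le C\{\Phi_\lambda(T)+\Omega+\lambda_0\}$. Hence
$$
d_{T'}\le C\{\Phi_\lambda(T)+\Omega+\lambda_0\}/\lambda,\qquad \Omega+\lambda_0(1+d_{T'})\le CB .
$$
The first bound is at most $CC_*s$. So if $m$ is a sufficiently large multiple of $s$, the size limit is not reached, and $W_j(T')\le\lambda$ for all $j\notin T'$. Part (b) then gives
$$
E_{T'}\le C(\lambda|S\setminus T'|+B).
$$

Let $J_1=T^+\setminus S$ be the false taxa that survive the backward step. Let $J_2=(T'\cap S)\setminus T^+$ be the markers that it deletes. Parts (c) and (d) give
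$$
\lambda|J_1|\le C(E_{T'}+B),\qquad E(J_2)\le C(\lambda|J_2|+E_{T'}+B).
$$
Finally, $|S\setminus T^+|=|S\setminus T'|+|J_2|$ and
$$
\Phi_\lambda(T^+)=E_{T'}+E(J_2)+\lambda|S\setminus T^+|+\lambda|J_1| .
$$
This proves (5). The constants in these inequalities depend on neither $C_*$ nor $m$, so $C_*$ can be chosen first and $m$ afterwards. ∎

*Proof of Theorem 1.* Suppose first only that $\lambda_*\ge8C_*\lambda_0$. In the first round $\lambda\ge nR^2$, so $\Phi_\lambda(\emptyset)\le2\lambda s$. If $\Phi_\lambda(T)\le8C_*\lambda s$, then (5) and $\Omega\le s\lambda_0$ give $\Phi_\lambda(T^+)\le3C_*\lambda s$. The level is at most halved between rounds. By induction,
$$
\Phi_\lambda(T)\le8C_*\lambda s\quad\text{before and after every round}. \tag{6}
$$

For the $k$ and $k_0$ of Section 3, we have $\lambda_0+\Omega\le Cn\{\psi(1)+\Lambda\}$. Choose $C_2$ so that $\lambda_*\ge8C_*(\lambda_0+\Omega)$. Then choose $C_1$ so that
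$$
\|\gamma_j\|^2\ge n\rho^2-R^2\lambda_0\ge2C_*\lambda_*\quad\text{for all }j\in S .
$$
After $O(\log n)$ rounds the level equals $\lambda_*$. From then on $C_*\lambda_*|S\setminus T^+|\le E_{T^+}/2$, and (5) becomes
$$
\Phi_{\lambda_*}(T^+)\le\tfrac14\Phi_{\lambda_*}(T)+\tfrac14\lambda_* .
$$
By (6), after $O(\log s)$ further rounds we have $\Phi_{\lambda_*}(T)<\lambda_*$, and this persists. It forces $d_T=0$. ∎

### A.2 A Construction for the Lower Bounds

Let $(\alpha_{jl})$ be centered and jointly Gaussian. Take $x_j(t)$ proportional to $\exp\{\sum_l\omega_l^{1/2}\alpha_{jl}\phi_l(t)\}$. For zero-sum $u$ we have $\langle u,\xi\rangle=\langle u,\alpha\rangle$. So Assumption 1 holds whenever the covariance of $\alpha$ has spectrum in $[1/K,K]$. We allow the selector to see all of $\alpha$.

Group the taxa in pairs and put
$$
A_{il}=(\alpha_{2i-1,l}-\alpha_{2i,l})/\sqrt2 .
$$
The normalized pair sums, the scores of any leftover taxon, and all $A_{il}$ not otherwise specified are independent standard normal variables. A regression on the $A_{il}$ with coefficients $b_{il}$ is a model of the form (1), with $\theta_{2i-1}=-\theta_{2i}=b_i/\sqrt2$.

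Let $q=\lfloor s/2\rfloor-1\ge s/5$. Every model below contains the known term
$$
y_*=R\sum_{i\le q}A_{i1}.
$$
The first $2q$ taxa are therefore markers with squared effect at least $R^2/2$. The decay condition in Assumption 2 continues to hold if each of these pairs receives further coefficients at frequencies $2,\dots,k'$, with squared norm at most $R^2k'^{-2r}$.

### A.3 Proof of Theorem 2

We first hide a chain of latent factors inside $N\gg n$ covariates. Fix $\varepsilon>0$ and $0<\kappa\le1$, and let $L=\lceil1/\varepsilon\rceil+2$. In this subsection constants may depend on $\varepsilon$ and $\kappa$. Let $\delta_1,\dots,\delta_L$ be the standard basis of $\mathbb R^L$. Let $G_0$ be the $L\times L$ tridiagonal matrix with $\kappa$ on the diagonal and $\kappa/4$ beside it, and put
$$
G_t=(G_0^{-1}+t\,\delta_L\delta_L^{\rm T})^{-1},\qquad t\ge0 .
$$
Let $V$ be an $N\times L$ matrix with independent $N(0,1/N)$ entries. Given $V$, generate
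$$
u\sim N(0,1),\qquad X=V(\kappa u\delta_1+f)+X_0, \tag{7}
$$
where $f\sim N(0,G_t)$, $X_0\sim N(0,I_N)$ and $u$ are independent. Let $Q_t$ be the law of $n$ such draws of $(u,X)$, with the common $V$ integrated out.

**Lemma 7.** *If $n\to\infty$, $N\ge n^{1+\varepsilon}$ and $t\to0$, then $\mathrm{TV}(Q_t,Q_0)\to0$.*

The response is attached to the first factor, while $t$ perturbs the last one. The proof shows that information travels along the chain with a loss of $\eta=\sqrt{n/N}$ per link. It uses Gaussian bidiagonalization (Dumitriu and Edelman, 2002) and successive conditioning, as in Bayati and Montanari (2011).

*Proof.* **Step 1: revealing the data.** The $n\times N$ covariate matrix has the form $FV^{\rm T}$ plus standard Gaussian noise. We reveal it in stages, together with some latent variables. At the start of each stage, conditionally on the past, the unrevealed matrix has the same form, and:

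- $F$, $V$ and the noise are independent, with independent Gaussian rows;
- the rows of $F$ have covariance $G$, the first has mean $\mu$, and the others have mean zero;
- the rows of $V$ have mean zero and covariance $D/N$.

To begin, reveal the vector $\mathbf u$ of responses and rotate the rows so that it points along the first axis. Then $\mu=\kappa\|\mathbf u\|\delta_1$, $G=G_t$ and $D=I$. A stage consists of four operations.

(i) Reveal the first row $b\sim N(\mu,G)$ of $F$.

(ii) Reveal the first row $x$ of the matrix, and delete it. Its entries are independent $N(0,1+b^{\rm T}Db/N)$. Rotate the columns so that $x$ points along the first axis. By Gaussian conditioning, the rows of $V$ now have covariance $D'/N$, and only the first has a nonzero mean $\nu$, where
$$
D'=D-\frac{Dbb^{\rm T}D}{N+b^{\rm T}Db},\qquad \nu=\frac{\|x\|\,Db}{N+b^{\rm T}Db}.
$$

(iii) Reveal the first row $a\sim N(\nu,D'/N)$ of $V$.

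(iv) Reveal the first column $x'$ of the matrix, and delete it. Its entries are independent $N(0,1+a^{\rm T}Ga)$. Rotate the rows so that $x'$ points along the first axis. The new parameters of $F$ are
$$
G'=(G^{-1}+aa^{\rm T})^{-1}=G-\frac{Gaa^{\rm T}G}{1+a^{\rm T}Ga},\qquad
\mu'=\|x'\|G'a=\frac{\|x'\|\,Ga}{1+a^{\rm T}Ga}.
$$

After $L$ stages, reveal the remaining matrix. The original data are a function of this transcript, and the function does not depend on $t$.

The total variation distance between two transcripts is at most the sum, over the successive operations, of the expected distances between their conditional laws. The expectations may be taken under $t=0$. There are boundedly many operations, so it suffices to show that each conditional distance tends to zero in probability.

**Step 2: the size of the parameters when $t=0$.** Define
$$
\pi_j=\max\{1,\sqrt n\,\eta^{j-1}\},\qquad \|z\|_\pi=\max_j|z_j|/\pi_j,
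$$
and use the same notation for the induced operator norm. Our choice of $L$ gives $\pi_L=1$. Moreover
$$
\|z\|_\pi\le\|z\|\le\sqrt{Ln}\,\|z\|_\pi,\qquad \|zz^{\rm T}\|_\pi\le Ln\|z\|_\pi^2 .
$$
We claim that at every stage
$$
\|\mu\|_\pi=O_P(1),\qquad\|D\|_\pi=O_P(1),\qquad\|G\|_\pi=O_P(1/\eta). \tag{8}
$$
This holds initially, because $G_0$ is tridiagonal and $\pi_{j-1}/\pi_j\le1/\eta$.

Assume (8), and note that always $0\preceq D\preceq I$ and $0\preceq G\preceq G_0$. We obtain in turn
$$
\begin{gathered}
\|b\|_\pi=O_P(1),\qquad \|x\|=O_P(\sqrt N),\qquad \|a\|_\pi=O_P(N^{-1/2}),\\
\|a\|=O_P(\eta),\qquad \|x'\|=O_P(\sqrt n),\qquad \|Ga\|_\pi=O_P(n^{-1/2}).
\end{gathered}
$$
Hence $\|\mu'\|_\pi=O_P(1)$. The rank-one updates of $D$ and $G$ have $\pi$-norms $O_P(n/N)$ and $O_P(1)$, respectively. This proves (8) for the next stage.

In particular, at every stage
$$
\mu_L=O_P(1),\qquad (Ga)_L=O_P(n^{-1/2}). \tag{9}
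$$
The same formulas, read in Euclidean norm, give $\|\mu'\|=O_P(\eta)(\|\mu\|+1)$. After $L$ stages, therefore, $\|\mu\|=O_P(\sqrt n\eta^L+\eta)=o_P(1)$.

**Step 3: comparing the stages.** Given the same past, operations (ii) and (iii) have the same law for all $t$. The precision matrices of the rows of $F$ always differ by $t\delta_L\delta_L^{\rm T}$. So the parameters under $t$, expressed through those under $0$, are
$$
G-t'G\delta_L\delta_L^{\rm T}G\qquad\text{and}\qquad \mu-t'\mu_LG\delta_L,\qquad 0\le t'\le t .
$$
The formula for the mean follows from $\mu'=\|x'\|G'a$. In the first stage it also holds, since $\mu_L=0$.

The conditional distance in (i) is thus at most $Ct(1+|\mu_L|)$. In (iv), at most $n$ independent coordinates have variances differing by $t'(Ga)_L^2$. The distance there is at most $C\sqrt n\,t\,(Ga)_L^2$. Both bounds tend to zero by (9).

**Step 4: the remaining matrix.** With probability tending to one, $\|\mu\|\le1$ under both parameter values. We show that the remaining matrix is then within $o(1)$ of pure noise in total variation.

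Condition $F$ on $\|F\|_F^2\le3Ln$, an event whose probability tends to one. Let $(\tilde F,\tilde V)$ be an independent copy of $(F,V)$, and put $H=F^{\rm T}\tilde F$. The second moment of the likelihood ratio against pure noise is $\mathbb E\exp(\sum_jV_j^{\rm T}H\tilde V_j)$, where $V_j$ denotes row $j$.

For large $n$ we have $\|H\|\le3Ln\le N/2$. Since $D\preceq I$, integrating out $V$ and $\tilde V$ bounds the second moment by
$$
\mathbb E\det(I-HH^{\rm T}/N^2)^{-N/2}\le\mathbb E\exp(\|H\|_F^2/N).
$$
Remove the conditioning on $\tilde F$, at the cost of a factor $1+o(1)$. Given $F$, the matrix $H$ is then Gaussian of fixed dimension, with mean $O(\sqrt n)$ and covariance $O(n)$. As $n/N\to0$, the expectation tends to one. The chi-square divergence from pure noise therefore tends to zero. ∎

Although $t$ is invisible in the data, it changes the regression of $u$ on $X$. Given $V$,
$$
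\operatorname{Var}(u\mid X)=\Big(1+\kappa^2\big[\{G_t+(V^{\rm T}V)^{-1}\}^{-1}\big]_{11}\Big)^{-1}=\varsigma(t)+O_P(N^{-1/2}), \tag{10}
$$
where $\varsigma(t)=(1+\kappa^2[(G_t+I)^{-1}]_{11})^{-1}$. The derivative of $[(G_t+I)^{-1}]_{11}$ at $t=0$ equals
$$
[(G_0+I)^{-1}G_0]_{1L}^2=[(G_0+I)^{-1}]_{1L}^2 .
$$
This is positive, because the corner entry of the inverse of a tridiagonal matrix is a nonzero multiple of the product of its off-diagonal entries. So $\varsigma'(0)<0$. Also, $\mathbb E(u\mid X)=g^{\rm T}X$, where
$$
g=Vz,\qquad z=\kappa\operatorname{Var}(u\mid X)\,(I+G_tV^{\rm T}V)^{-1}\delta_1 , \tag{11}
$$
and $\|z\|\le C$ with probability tending to one.

*Proof of Theorem 2.* It suffices to prove the statement with $n^{-2r\varepsilon}$ in place of $n^{-\varepsilon}$. Put
$$
k_1=\lceil n^{1+\varepsilon}/q\rceil,\qquad N=qk_1,\qquad \tau^2=\min\{\sigma^2,\ c_1qk_1^{-2r}\},
$$
with $c_1$ a small constant. Then $\tau^2\asymp\min\{1,\Lambda n^{-2r\varepsilon}\}$, so $\rho=o(\tau)$. Let $t=\max\{(\rho/\tau)^{1/2},N^{-1/4}\}$, which tends to zero.

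**The design.** Take two independent copies $(u^\pm,X^\pm)$ of (7), with independent matrices $V^\pm$ and parameters $t_\pm$. Define
$$
w=(u^+-u^-)/\sqrt2,\qquad y_0=(u^++u^-)/\sqrt2 .
$$
Use the $2N$ coordinates of $X^\pm$ as the scores $A_{il}$ with $i\le q$ and $2\le l\le2k_1+1$, giving each pair $k_1$ coordinates of each copy. Set $A_{q+1,1}=w$. When $\|V^\pm\|\le2$, the covariance of the design is $I+O(\kappa)$ in operator norm, with an absolute constant. So Assumption 1 holds with probability tending to one, if $\kappa$ is small in terms of $K$.

Let $\varsigma_\pm$ be the residual variances (10) of the two copies, and let $g^\pm$ be their coefficients (11). Regressing $y_0$ on the design gives
$$
y_0=U+\vartheta w+e_0,\qquad U=\frac{(1-\vartheta)\,g^{+\rm T}X^++(1+\vartheta)\,g^{-\rm T}X^-}{\sqrt2},
$$
where $e_0$ is independent of the design given $V^\pm$, and
$$
\vartheta=\frac{\varsigma_+-\varsigma_-}{\varsigma_++\varsigma_-},\qquad \operatorname{Var}e_0=\frac{2\varsigma_+\varsigma_-}{\varsigma_++\varsigma_-}.
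$$

**The two hypotheses.** Under $H_1$ take $(t_+,t_-)=(0,t)$. Under $H_0$ take $t_+=t_-=t_0$, where $t_0\in[0,t]$ is chosen so that $\varsigma(t_0)$ is the harmonic mean of $\varsigma(0)$ and $\varsigma(t)$. By (10):

- under both hypotheses, $\operatorname{Var}e_0=\varsigma(t_0)+O_P(N^{-1/2})$;
- under $H_0$, $\vartheta=O_P(N^{-1/2})$;
- under $H_1$, $ct\le\vartheta\le Ct$ with probability tending to one.

Under $H_h$, for $h=0,1$, define the outcome by
$$
y=y_*+\tau U+h\,\tau\vartheta w+e,\qquad e\sim N(0,\sigma^2). \tag{12}
$$
Given $V^\pm$, this is a model of the form (1). Its markers are $\{1,\dots,2q\}$ under $H_0$ and $\{1,\dots,2q+2\}$ under $H_1$.

We check Assumption 2. Each $k_1\times L$ block of $V^\pm$ belonging to one pair has squared Frobenius norm at most $4L/q$. This holds for all blocks with probability tending to one, since $k_1\ge n^\varepsilon$ and $q\le n$. By (11), the coefficients of $\tau U$ on each pair have squared norm at most $C\tau^2/q$. For small $c_1$ this is at most $R^2(2k_1+1)^{-2r}$, as required in Section A.2. Under $H_1$, the two additional markers have squared effect $\tau^2\vartheta^2/2\asymp\tau^2t^2\ge\rho\tau$. For large $n$ this lies between $\rho^2$ and $R^2$. So both priors put mass $1-o(1)$ on the class.

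**Indistinguishability.** Consider the surrogate outcome
$$
\tilde y=y_*+\tau y_0+\tilde e,\qquad \tilde e\sim N\big(0,\ \sigma^2-\tau^2\varsigma(t_0)\big).
$$
Given $V^\pm$ and the design, the means of $y$ and $\tilde y$ differ by $(1-h)\tau\vartheta w$, and their variances differ by $O_P(N^{-1/2})$. Given $V^\pm$, the Kullback–Leibler divergence between the two samples is therefore $O_P(n/N)=o_P(1)$.

The surrogate sample is a randomized function of the two samples from (7), and the function is the same under both hypotheses. By Lemma 7, its laws under $H_0$ and $H_1$ are within $o(1)$ in total variation. The same is then true for (12). Every selector thus errs with probability at least $1/2-o(1)$ under one of the two priors. ∎

### A.4 Proof of Theorem 3

Put $v=1+\Lambda$. By (2), $v\log p\le2n/C_0$.

*Upper bound.* On one half of the sample, run Algorithm 1 with $k=k_0$ and $\lambda_*=8C_*\lambda_0$. Here $s\lambda_0\le Cnv$, so (6) shows that the output $T$ satisfies $E_T\le Cnv$. Let $\widehat\gamma$ be the least squares coefficient vector on $T$. By (3),
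$$
\|\widehat\gamma-\gamma\|^2\le C(E_T+\|\zeta\|^2+\|\mathbf e\|^2)\le Cnv .
$$
Rescale $\widehat\gamma$ to the units of $\theta$, pad it with zeros and center it across taxa. This gives a zero-sum array $\bar\theta$ with $\|\bar\theta-\theta\|^2\le Cv$, with probability at least $1-1/p$. Condition on such a $\bar\theta$. For a new subject, the residual $\varrho=y-\langle\bar\theta,\xi\rangle$ is normal with variance $v_1\le Cv$.

By Assumption 1, the zero-sum arrays form a Hilbert space under the covariance inner product. The Riesz theorem gives linear functions $\tilde\xi_{jl}$ of the scores, determined by the known covariance, such that
$$
\operatorname{Cov}(\tilde\xi_{jl},\langle u,\xi\rangle)=u_{jl}\quad\text{for every zero-sum }u .
$$
Now let $k=\lceil\{n/(v\sqrt{\log p})\}^{2/(4r+1)}\rceil$, and let a prime denote the first $k$ coordinates. Assumption 1 gives $\operatorname{Cov}(\tilde\xi_j')\preceq KI$.

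Split the remaining sample into two parts of size $n_1\asymp n$. On each part compute
$$
\tilde\theta_j=\bar\theta_j'+n_1^{-1}\sum_i\varrho_i\tilde\xi_{ij}' .
$$
Put $\Delta_j=\theta_j'-\bar\theta_j'$, so that $\|\Delta_j\|^2\le Cv$. Given the residual vector $\boldsymbol\varrho$, the estimator $\tilde\theta_j$ is Gaussian. Its mean is $\theta_j'+\Delta_j\{\|\boldsymbol\varrho\|^2/(n_1v_1)-1\}$, and its covariance is at most $K\|\boldsymbol\varrho\|^2n_1^{-2}I$. By (G2), except with probability $p^{-3}$, the bias has squared norm at most $Cv\log p/n$ and the covariance is at most $C(v/n)I$.

The two estimators are independent given the residuals. Expand their inner product, and apply the Gaussian tail bound to each linear term and, conditionally on one factor, to the bilinear term. Simultaneously for all $j$, with probability at least $1-1/p$,
$$
\big|\langle\tilde\theta_j^{(1)},\tilde\theta_j^{(2)}\rangle-\|\theta_j'\|^2\big|\le\tfrac12\|\theta_j'\|^2+\frac{Cv}{n}\big(\sqrt{k\log p}+\log p\big).
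$$
The last term is at most $C\psi(v)$. For $j\in S$ we have $\|\theta_j'\|^2\ge\rho^2-R^2k^{-2r}\ge\rho^2-C\psi(v)$. Thresholding the inner product at a suitable multiple of $\psi(v)$ therefore recovers $S$.

*Lower bound.* Use Section A.2 with all $\alpha_{jl}$ independent standard normal. Put
$$
k_1=\lceil4n/q\rceil,\qquad N=qk_1,\qquad \tau^2=c_1qk_1^{-2r}\asymp\Lambda .
$$
Give the first $q$ pairs independent $N(0,\tau^2/N)$ coefficients at frequencies $2,\dots,k_1+1$. For small $c_1$, the decay condition holds except with probability $qe^{-k_1/2}\le1/p$.

Let $\mathbf A$ be the corresponding $n\times N$ design matrix. Given $\mathbf A$, these coefficients contribute a $N(0,\tau^2\mathbf A\mathbf A^{\rm T}/N)$ vector to the outcomes. By (G1), $\mathbf A\mathbf A^{\rm T}/N\succeq I/16$ except with probability $2e^{-n/8}$. On this event, the data can be simulated from an experiment in which the first $q$ pairs have no effect and the noise variance is
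$$
\sigma_1^2=\sigma^2+\tau^2/16\asymp v .
$$
The simulation adds $y_*$ and further Gaussian noise.

In this reduced experiment, choose a pair $i$ uniformly among the $p_1\ge p/4$ remaining pairs. Give it a coefficient vector $b\in\mathbb R^k$ with independent entries $\pm\rho\sqrt{2/k}$, so that both of its taxa have squared effect $\rho^2$. Let $P_i$ be the resulting mixture over the signs. Let $Q$ be the law under which $y\sim N(0,\sigma_1^2+2\rho^2)$ is independent of the design.

For small $c$ we have $2\rho^2\le\min\{\sigma_1^2,R^2\}$. As in Verzelen and Villers (2010), Mehler's formula gives, for an independent copy $\tilde b$ of $b$,
$$
1+\chi^2(P_i\,\|\,Q)=\mathbb E\Big(1-\frac{\langle b,\tilde b\rangle}{\sigma_1^2+2\rho^2}\Big)^{-n}
\le\min\Big\{\exp\Big(\frac{4n\rho^2}{\sigma_1^2}\Big),\ 2\exp\Big(\frac{8n^2\rho^4}{k\sigma_1^4}\Big)\Big\}.
$$
If the second term of $\psi(v)$ is the larger one, take $k=1$. Otherwise take $k=\lceil\{n/(v\sqrt{\log p})\}^{2/(4r+1)}\rceil$. In either case, $\rho^2\le c\psi(v)$ with $c$ small ensures both $\rho^2\le R^2k^{-2r}$ and $1+\chi^2\le2\sqrt p$.

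By the Cauchy–Schwarz inequality, any estimator $\hat\imath$ of the pair satisfies
$$
\frac1{p_1}\sum_iP_i(\hat\imath=i)\le\frac1{p_1}\sum_i\sqrt{2\sqrt p\;Q(\hat\imath=i)}\le\sqrt8\,p^{-1/4}.
$$
So the worst-case probability of exact recovery is at most $\sqrt8\,p^{-1/4}+1/p+2e^{-n/8}$. This is below $1/2$ when $C_0$ is large. ∎
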